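# How much must forgetful players remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the learning process of Hurkens, the players of a finite game remember the last $K$ periods and may choose any best reply against a belief over the remembered strategies. Hurkens showed that the ergodic sets correspond one-to-one to the minimal curb sets once $K$ reaches a bound that grows with the total number of strategies of all players.

We prove that $K\ge\max\{M,3\}$ is enough, where $M$ is the largest number of strategies of a single player. For every $M\ge2$ and every number of players $n\ge4$, this is the exact worst-case threshold. For two players the exact threshold is one period less, and for three players it is one of these two numbers. The bound $\max\{M,3\}$ also suffices under dependent beliefs, undominated best replies and semi-robust best replies, with curb sets replaced by the corresponding solution concepts.

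## 1 Introduction

A curb set (Basu and Weibull (1991)) is a product set of strategies that no rational player leaves as long as she expects the others to stay inside. Hurkens (1994, 1995) gave the minimal curb sets a dynamic foundation. His players recall $K$ periods, hold arbitrary independent beliefs over the strategies used in those periods, and choose best replies. His main theorem identifies the ergodic sets of this process with the minimal curb sets. It is proved for

$$K\ \ge\ \sum_{i=1}^n|S_i|-(n-1)+M,\qquad M=\max_i|S_i|,$$

where $S_i$ is the strategy set of player $i$.[^1] He does not claim that this bound is sharp, and he gives a game in which two periods are too few.

[^1]: The bound, and all references to numbered theorems, sections and figures of Hurkens, are taken from the 1994 version.

We show that the same conclusion holds in every finite game as soon as

$$K\ \ge\ \max\{M,3\}.$$

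The number of players has disappeared from the bound. With ten players who have ten strategies each, the requirement falls from 101 periods to 10. With $n$ players who have two strategies each, it falls from $n+3$ to 3.

The new bound cannot be lowered. Let $K^*(n,M)$ be the shortest memory from which on the conclusion holds in all games with $n$ players and at most $M$ strategies per player. For every $M\ge2$ we obtain

$$K^*(2,M)=\max\{M,3\}-1,\qquad K^*(n,M)=\max\{M,3\}\quad(n\ge4).$$

The number $K^*(3,M)$ equals one of these two values. We do not determine which.

Several other processes are known to select minimal curb sets or their relatives. Young (1998) treats adaptive play with sampling, and Aurell and Karreskog (2020) treat recency weighted sampling from an infinite past. Kets and Voorneveld (2005) obtain minimal prep sets when players favour their own recent choices, and Saran and Serrano (2010) study regret matching with finite memory.

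Very short memories have been shown to work in special games or under other rules of behaviour. Two periods suffice for the process of Kets and Voorneveld in the minority game (Kets and Voorneveld (2007)). They also suffice for finding a pure equilibrium, if there is one, when players may search at random (Hart and Mas-Colell (2006)). There is a parallel in the theory of Boolean networks, where the attractors of the "most permissive" dynamics are the minimal trap spaces (Chatain et al. (2018); see Gadouleau et al. (2024) on the role of memory). That dynamics is not confined to a window of $K$ periods. For the process of Hurkens in general games, we know of no earlier improvement of his bound.

Sections 2 and 3 fix notation and recall the process. Section 4 proves the main theorem. Section 5 treats two-player games and gives the examples that establish sharpness. Section 6 covers other rules of behaviour, and Section 7 concludes.

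## 2 Preliminaries

Let $G=(S_1,\dots,S_n,u_1,\dots,u_n)$ be a finite game, let $S=\prod_iS_i$ and let $M=\max_i|S_i|$. A *block* is a non-empty product set $A=\prod_iA_i\subset S$. Inclusions need not be strict, and a profile $x\in S$ is identified with the block $\{x\}$. The smallest block containing two blocks $A$ and $B$ is

$$A\vee B=\prod_i(A_i\cup B_i).$$

Let $\mathrm{BR}_i(A)$ consist of the pure strategies of player $i$ that are best replies against some belief in $\prod_{j\ne i}\Delta(A_j)$, and put $\mathrm{BR}(A)=\prod_i\mathrm{BR}_i(A)$. Our main argument uses very little about this map, so we work in the following generality.

**Definition 1.** *A reply map $f$ assigns to each block $A$ a block $f(A)=\prod_if_i(A)$, in such a way that $A\subset B$ implies $f(A)\subset f(B)$. A block $C$ is closed if $f(C)\subset C$. It is minimal closed if, in addition, it contains no other closed block.*

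For $f=\mathrm{BR}$ the minimal closed blocks are the minimal curb sets. Every closed block contains a minimal one. A non-empty intersection of closed blocks is closed, so distinct minimal closed blocks are disjoint. If $C$ is closed then so is $f(C)$, and hence $f(C)=C$ when $C$ is minimal closed.

For a profile $x$ define

$$T^0(x)=x,\qquad T^{k+1}(x)=x\vee f(T^k(x)).$$

These are the blocks that Hurkens (Section 5.1) uses to describe the reasoning of sophisticated players.

**Lemma 1.** *Let $x\in S$ and $j,k\ge0$.*

*(a) $T^k(x)\subset T^{k+1}(x)$.*

*(b) If $y\in T^j(x)$, then $T^k(y)\subset T^{j+k}(x)$.*

*(c) $T^k(x)$ is closed for all $k\ge d$, where $d=\sum_i(|S_i|-1)$.*

**Proof.** Part (a) follows from monotonicity by induction on $k$. Part (b) is clear for $k=0$. If it holds for $k$, then

$$T^{k+1}(y)\subset T^j(x)\vee f(T^{j+k}(x))\subset T^{j+k+1}(x).$$

For (c), the number $\sum_i|T_i^k(x)|$ starts at $n$ and never exceeds $n+d$. So $T^{k+1}(x)=T^k(x)$ for some $k\le d$. This block is closed, and the sequence is constant from then on. □

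We use standard facts about finite Markov chains (Kemeny and Snell (1976)). One state *leads to* another if a path of positive probability runs from the first to the second. An *ergodic set* is a minimal non-empty set of states that cannot be left. Its states lead to one another, and distinct ergodic sets are disjoint. Every non-empty set that cannot be left contains an ergodic set. With probability one the chain enters an ergodic set and visits each of its states infinitely often.

## 3 The learning process

A *history* is a list $h=(h(0),\dots,h(K-1))\in S^K$ of the last $K$ profiles, of which $h(0)$ is the oldest. We call $0,\dots,K-1$ its *positions*. Put

$$\pi_i(h)=\{h_i(0),\dots,h_i(K-1)\},\qquad \mathrm{span}(h)=\prod_i\pi_i(h).$$

**Definition 2.** *$\mathcal P(f,K)$ is the set of transition matrices $P$ on $S^K$ for which $P(h,\hat h)>0$ holds exactly when*

$$\hat h=(h(1),\dots,h(K-1),s)\quad\text{for some }s\in f(\mathrm{span}(h)).$$

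For $f=\mathrm{BR}$ this is the process in Definition 2 of Hurkens. There is no inertia: a player can repeat a strategy only while it is still a reply to what is remembered. The ergodic sets are the same for all matrices in $\mathcal P(f,K)$.

Two observations will be used repeatedly. First, if $C$ is closed, then $C^K$ cannot be left. Second, in each minimal closed block $C$ fix a profile $c^0$, choose $c^{t+1}\in f(c^t)$ for $t=0,\dots,K-1$, and put

$$h_C=(c^1,\dots,c^K)\in C^K.$$

Every history whose span contains $c^0$ leads to $h_C$, since $c^1,\dots,c^K$ can be played in turn.

## 4 Ergodic sets

The following is our main result.

**Theorem 1.** *Let $f$ be a reply map, let $K\ge\max\{M,3\}$ and let $P\in\mathcal P(f,K)$.*

*(i) Each ergodic set is contained in $C^K$ for some minimal closed block $C$.*

*(ii) For each minimal closed block $C$, the set $C^K$ contains exactly one ergodic set.*

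*(iii) This ergodic set contains a history whose span is $C$.*

For $f=\mathrm{BR}$, parts (i) and (ii) are the conclusions of Hurkens' Theorem 2. From the history in (iii), every profile in $f(C)=C$ can be played next. This gives the following description of play.

**Corollary 1.** *Let $f=\mathrm{BR}$ and $K\ge\max\{M,3\}$. From any initial history, with probability one, the profiles that are played infinitely often form a minimal curb set.*

We first explain the idea of the proof. Hurkens starts from one profile and adds new best replies until a curb set is spanned. All of this has to happen before the starting profile is forgotten, which is why his bound is a sum over the players.

We allow the starting profile to move. Time is divided into *rounds* of $K$ periods. At the start of a round the memory contains $T^k(x)$, where $x$ is the oldest remembered profile. During the round $x$ is replaced by some $x'\in T^1(x)$, and $T^k(x')$ is played. To raise $k$, we play one of the future starting profiles a round ahead of schedule and preserve this lead until that profile's turn comes.

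The difficulty is that a player may need all $K$ periods of a round just to keep her strategies in memory. It is resolved by the choice of $x'$: a player retains $x_i$ whenever it is a reply to $T^k(x)$.

In the next two lemmas $K\ge\max\{M,3\}$. Call a history $h$ *tidy* if, for every player $i$,

$$\pi_i(h)=S_i\quad\text{or}\quad h_i(K-2)=h_i(K-1).$$

The first lemma says what can be done in one round.

**Lemma 2.** *Let $h$ be a history with $h(0)=x$. Let $x'\in f(\mathrm{span}(h))$, let $B$ be a block, and put $W=x'\vee f(B)$. Suppose that*

$$B\subset W,\qquad B\subset x'\vee\mathrm{span}(h),\tag{4.1}$$

$$x_i\in B_i\ \Rightarrow\ x_i'=x_i\qquad(\text{all }i).\tag{4.2}$$

*(a) In $K$ periods, $h$ leads to a tidy history $h'$ with $h'(0)=x'$ and $W\subset\mathrm{span}(h')$.*

*(b) Suppose in addition that $h$ is tidy and that*

$$x_i\in W_i\ \Rightarrow\ x_i'=x_i\qquad(\text{all }i).\tag{4.3}$$

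*Let $y\in W$ and $z\in T^1(y)$. Then, in $K$ periods, $h$ leads to a history $h'$ with $h'(0)=x'$ and $W\vee z\subset\mathrm{span}(h')$.*

**Proof.** Number the periods of the round $0,\dots,K-1$. In period $p$ the profile $h'(p)$ is played, while the memory consists of

$$h(p),\dots,h(K-1),\ h'(0),\dots,h'(p-1).$$

We fill the positions of $h'$ separately for each player $i$.

1. Put $h'_i(0)=x'_i$.
2. Consider each $a\in B_i$ that differs from both $x'_i$ and $h_i(K-1)$. By (4.1) it occurs in $h$, and by (4.2) it differs from $h_i(0)$. Choose one position $q\in\{1,\dots,K-2\}$ with $h_i(q)=a$. We say that $q$ is *reserved* for $a$, and put $h'_i(q)=a$.
3. Put the elements of $W_i$ that have not yet been placed, in any order, into the earliest empty positions.
4. Fill the remaining positions with arbitrary elements of $f_i(B)$.

Since $B\subset W$, steps 1–3 place every element of $W_i$ exactly once and place nothing else. There is room for this because $|W_i|\le M\le K$. Position $K-1$ is the last one they would use. Consequently,

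$$\text{if }W_i\ne S_i,\text{ then position }K-1\text{ is filled only in step 4.}\tag{4.4}$$

All entries at positions $p\ge1$ belong to $f_i(B)$, because $W_i\setminus\{x_i'\}\subset f_i(B)$.

This sequence of plays has positive probability. In period 0 the profile $x'$ can be played by assumption. In any period $p\ge1$ the memory contains $x'_i$ and $h_i(K-1)$. It also contains each strategy with a reserved position $q$, as $h_i(q)$ if $q\ge p$ and as $h'_i(q)$ if $q<p$. So the span of the memory contains $B$, and every profile in $f(B)$ can be played.

(a) Whenever $W_i\ne S_i$, use (4.4) to put $h_i'(K-1)=h_i'(K-2)$. This strategy lies in $f_i(B)$ because $K-2\ge1$. The resulting history is tidy.

(b) We first arrange that each $y_i$ is in memory in period $K-1$. This is automatic if $y_i=x_i'$, if $y_i=h_i(K-1)$, or if a position is reserved for $y_i$. Otherwise we place $y_i$ first in step 3. It then suffices to find an unreserved position in $\{1,\dots,K-2\}$.

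If $h_i(K-2)=h_i(K-1)$, then $K-2$ is such a position. If not, tidiness gives $\pi_i(h)=S_i$, so $y_i=h_i(q)$ for some $q$. We have $q\ne K-1$ by assumption. We have $q\ne0$, since otherwise (4.3) would give $y_i=x'_i$. Finally, $q$ is unreserved, since it could have been reserved only for $y_i$.

Thus in the last period every player $i$ may also choose from $f_i(y)$. Suppose that $z_i\notin W_i$. Then $z_i\ne y_i$, so $z_i\in f_i(y)$. Also $W_i\ne S_i$, so by (4.4) we can put $h_i'(K-1)=z_i$ without losing an element of $W_i$. We do so for every such player. This changes nothing in the earlier periods. □

**Lemma 3.** *Every history leads to a history whose span contains a closed block.*

**Proof.** Say that $h$ has *depth* $k$ if $T^k(h(0))\subset\mathrm{span}(h)$. From any history $h$, Lemma 2(a) with an arbitrary $x'\in f(\mathrm{span}(h))$ and $B=x'$ yields a tidy history of depth 1. By Lemma 1(c), it remains to show that a tidy history $h^0$ of depth $k\ge1$ leads to a tidy history of depth $k+1$.

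*The starting profiles.* Put $x^0=h^0(0)$ and define $x^1,x^2,\dots$ by

$$x_i^{r+1}=\begin{cases}x_i^r&\text{if }x_i^r\in f_i(T^k(x^r)),\\ \text{some element of }f_i(x^r)&\text{otherwise.}\end{cases}$$

Then $x^{r+1}\in T^1(x^r)$. Hence Lemma 1(b) gives

$$x^{r+j}\in T^j(x^r)\quad(j\ge0),\qquad T^{k-1}(x^{r+1})\subset T^k(x^r).\tag{4.5}$$

Both cases of the definition give

$$x^{r+1}\in f(T^k(x^r)).\tag{4.6}$$

By (4.5) and (4.6),

$$T^k(x^{r+1})=x^{r+1}\vee f(T^{k-1}(x^{r+1}))\subset f(T^k(x^r)).$$

The definition of $x^{r+1}$ therefore implies

$$x_i^r\in T_i^k(x^{r+1})\ \Rightarrow\ x_i^{r+1}=x_i^r.\tag{4.7}$$

Put $z=x^{k+2}$. We show that the process can pass successively through histories $h^1,\dots,h^{k+2}$ such that

$$h^r(0)=x^r,\qquad T^k(x^r)\vee T^{r-1}(z)\subset\mathrm{span}(h^r).\tag{4.8}$$

*The first round.* Apply Lemma 2(b) to $h^0$ with $x'=x^1$ and $B=T^{k-1}(x^1)$, so that $W=T^k(x^1)$. As $h^0$ has depth $k$, (4.6) gives $x^1\in f(\mathrm{span}(h^0))$. Condition (4.1) follows from Lemma 1(a) and (4.5). Conditions (4.2) and (4.3) follow from (4.7). Take $y=x^{k+1}$. By (4.5) we have $y\in W$ and $z\in T^1(y)$. The lemma gives (4.8) for $r=1$.

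*The later rounds.* Suppose that (4.8) holds for some $r$ with $1\le r\le k+1$. Put

$$x'=x^{r+1},\qquad B=T^{k-1}(x^{r+1})\vee T^{r-1}(z),\qquad W=x'\vee f(B).$$

By (4.5), (4.6) and (4.8), we have $B\subset\mathrm{span}(h^r)$ and $x'\in f(\mathrm{span}(h^r))$. By (4.5) we have $z\in T^{k+1-r}(x^{r+1})$, so Lemma 1(b) gives $T^{r-1}(z)\subset T^k(x^{r+1})$. Thus

$$z\in B\subset T^k(x^{r+1})\subset W.$$

This completes the verification of (4.1), and together with (4.7) it gives (4.2). Moreover, $W$ contains $z\vee f(T^{r-1}(z))=T^r(z)$. Lemma 2(a) now yields a tidy history $h^{r+1}$ that satisfies (4.8) with $r+1$ in place of $r$.

The last history $h^{k+2}$ is tidy, its oldest profile is $z$, and its span contains $T^{k+1}(z)$. So it has depth $k+1$. □

**Proof of Theorem 1.** By Lemma 3, every history leads to one whose span contains some minimal closed block $C$, and from there to $h_C$. Hence

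$$\text{every ergodic set contains }h_C\text{ for some minimal closed block }C.\tag{4.9}$$

Since $C^K$ cannot be left, an ergodic set containing $h_C$ lies in $C^K$. This proves (i).

For each minimal closed $C$, the set $C^K$ contains an ergodic set. By (4.9) and the disjointness of minimal closed blocks, every ergodic set in $C^K$ contains $h_C$. So there is only one, which proves (ii).

Finally, apply Lemma 3 to a history in this ergodic set. We reach a history in the same set whose span lies in $C$ and contains a closed block. By minimality the span equals $C$. □

The theorem can be localized, so that only the strategies used in the long run are counted. For an ergodic set $Z$ let $D(Z)$ be the block with $D_i(Z)=\bigcup_{h\in Z}\pi_i(h)$. Every history in $Z$ is the end of a path of length $K$ within $Z$. So each strategy in $D_i(Z)$ is actually played in some transition within $Z$.

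**Theorem 2.** *Let $f$ be a reply map and let $K\ge3$. Let $Z$ be an ergodic set with $|D_i(Z)|\le K$ for all $i$. Then $D(Z)$ is a minimal closed block, and $Z$ is the only ergodic set in $D(Z)^K$.*

**Proof.** Write $D=D(Z)$. For blocks $A\subset D$ put $g(A)=f(A)$ if $f(A)\subset D$, and $g(A)=D$ otherwise. This is a reply map on $D$. For $h\in Z$ we have $f(\mathrm{span}(h))\subset D$, so $Z$ is also an ergodic set for $g$.

Theorem 1 applies to $g$. By (i) and the definition of $D$, the block $D$ is minimal closed for $g$. By (iii), some $h\in Z$ has span $D$. Hence $f(D)\subset D$, and $g$ agrees with $f$ on all blocks in $D$. So $D$ is minimal closed for $f$, and uniqueness follows from (ii). □

Call a memory length $K$ *adequate* for $G$ if (i) and (ii) of Theorem 1 hold for $f=\mathrm{BR}$. The rationalizable profiles (Bernheim (1984), Pearce (1984)) form the block $R=\bigcap_{k\ge1}\mathrm{BR}^k(S)$.

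**Corollary 2.** *Every $K\ge\max\{|R_1|,\dots,|R_n|,3\}$ is adequate for $G$.*

**Proof.** Every ergodic set satisfies $D(Z)\subset\mathrm{BR}(D(Z))$, and hence $D(Z)\subset R$. So Theorem 2 applies to all ergodic sets, which gives (i). If $C$ is a minimal curb set, then $C^K$ contains an ergodic set $Z$. Since $D(Z)\subset C$ is closed, it equals $C$, and Theorem 2 gives (ii). □

## 5 Shorter memories

In this section $f=\mathrm{BR}$. Recall that $K^*(n,M)$ is the least positive integer such that every $K\ge K^*(n,M)$ is adequate for every $n$-player game with at most $M$ strategies per player.

**Theorem 3.** *Let $M\ge2$.*

*(i) $K^*(2,M)=\max\{M-1,2\}$.*

*(ii) $K^*(n,M)=\max\{M,3\}$ for all $n\ge4$.*

*In both cases, every shorter memory is inadequate for some game in the class.*

Adding a player with a single strategy does not affect adequacy. So $K^*(n,M)$ is non-decreasing in $n$, and $K^*(3,M)$ is one of the two values in the theorem.

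The examples use a payoff function adapted from Figure 6 of Hurkens. For $m\ge2$ let $X_m=\{1,\dots,m,*\}$, and call $1,\dots,m$ the *ordinary* strategies. Choose $\theta$ with $1/m<\theta<1/(m-1)$. The payoff from playing $a$ against $b$ is

$$v(a,b)=\begin{cases}1&\text{if }a\text{ is ordinary and }b=a,\\0&\text{if }a\text{ is ordinary and }b\ne a,\\ \theta&\text{if }a=*\text{ and }b\text{ is ordinary},\\-1&\text{if }a=b=*.\end{cases}$$

Let $b^+$ be the cyclic successor of $b$ in $\{1,\dots,m\}$, let $*^+=*$, and put $v^+(a,b)=v(a,b^+)$. These two payoff functions have the following properties.

- **(V1)** The only best reply against an ordinary $b$ is $b$ under $v$, and $b^+$ under $v^+$. All best replies against $*$ are ordinary.
- **(V2)** The only best reply against the uniform distribution on $\{1,\dots,m\}$ is $*$.
- **(V3)** If a belief gives probability zero to some ordinary strategy, then $*$ is not a best reply against it.

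The first two are immediate. For (V3), let $q$ be the total probability of the ordinary strategies. Some ordinary reply earns at least $q/(m-1)$, while $*$ earns the strictly smaller amount $\theta q-(1-q)$.

### 5.1 Two players

With two players, a single strategy from a minimal curb set is enough to lead play into that set. This saves one period.

**Proof of Theorem 3(i).** Let $K\ge\max\{M-1,2\}$. For each minimal curb set $C$ choose $a\in C_1$, a best reply $b\in C_2$ against $a$, and a best reply $a'\in C_1$ against $b$. Construct $h_C$ from $c^0=(a',b)$.

After $a$ has been played, $b$ can be played next. After $b$ has been played, $a'$ can be played next, and then the span of the memory contains $c^0$ because $K\ge2$. So an ergodic set in which $a$ or $b$ is used contains $h_C$.

Suppose that an ergodic set $Z$ contains none of the histories $h_C$, and write $D=D(Z)$. By the previous paragraph, $D$ contains no minimal curb set, and $|D_i|\le|S_i|-1\le K$ for both players. We reach a contradiction by showing that $D$ is a curb set.

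For $K\ge3$ this follows from Theorem 2. For $K=2$, each $D_j$ has at most two elements. If it has two, then player $j$ switches from one to the other somewhere along a path in $Z$. In either case some $h\in Z$ has $\pi_j(h)=D_j$. For the other player $i$ this gives $\mathrm{BR}_i(D)=\mathrm{BR}_i(\mathrm{span}(h))\subset D_i$. So $D$ is a curb set.

Thus (4.9) holds, and adequacy follows as in the proof of Theorem 1. Examples A and B cover every shorter memory. □

**Example A** ($K=1$). Two players with two strategies each earn 1 if their choices agree and 0 otherwise. The minimal curb sets are the two strict equilibria. The two other profiles follow each other forever and form an ergodic set. So $K=1$ is inadequate.

**Example B** ($2\le K\le M-2$). Let $m=K+1$ and $S_1=S_2=X_m$. Put $u_1(s)=v(s_1,s_2)$ and $u_2(s)=v^+(s_2,s_1)$, except that both players earn 1 at $(*,*)$. This profile is a strict equilibrium.

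A curb set without any $*$ would contain all ordinary strategies by (V1), which contradicts (V2). So every curb set contains $*$ for one player, and therefore for both. Hence $(*,*)$ is the only minimal curb set. But a history shows at most $m-1$ strategies of each player, so by (V3) the set of histories without any $*$ cannot be left. Thus $K$ is inadequate.

### 5.2 Four or more players

**Proof of Theorem 3(ii).** The upper bound is Theorem 1. Since players with one strategy can be added, examples with at most four players suffice for the lower bound. Example A covers $K=1$, Example C covers $2\le K\le M-1$, and Example D covers the remaining case $K=M=2$. □

In Example C, the way into the minimal curb set opens only when three particular strategies are remembered together. A memory that is one period too short never contains all three.

**Example C** ($2\le K\le M-1$). Let $m=K$, let $S_1=S_2=S_3=X_m$ and let $S_4=\{0,*\}$. If $s_4=0$, the first three players earn

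$$\begin{aligned}u_1(s)&=v(s_1,s_2),\\ u_2(s)&=v(s_2,s_3)-2\cdot\mathbf 1[s_2=*\text{ and }s_1\ne *],\\ u_3(s)&=v^+(s_3,s_1).\end{aligned}$$

If $s_4=*$, each of them earns 1 from $*$ and 0 from any other strategy. Player 4 earns 0 from strategy 0. From $*$ she earns 1 if $s_1=s_2=s_3=*$, and $-1$ otherwise.

The strict equilibrium $(*,*,*,*)$ is the only minimal curb set. To see this, suppose that a curb set $C$ has $C_4=\{0\}$. By (V1), $C_1$ contains an ordinary strategy $b$, and then $b^+$ belongs to $C_3$, to $C_2$ and to $C_1$. Repeating this shows that these three sets contain all ordinary strategies. By (V2), $*$ belongs to $C_1$ and $C_3$. It also belongs to $C_2$, since player 2 may believe that player 1 chooses $*$. But then $*\in C_4$, a contradiction. So every curb set has $*\in C_4$, and therefore contains $(*,*,*,*)$.

Now start from a history without any $*$. We claim that player 4 never chooses $*$. Suppose that she first does so in period $t$. Then each player $i\le3$ has chosen $*$ in some period $t_i\in\{t-K,\dots,t-1\}$. In these periods all beliefs about player 4 were concentrated on 0.

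By (V3), the memory in period $t_1$ contained all $K$ ordinary strategies of player 2. So player 2 did not choose $*$ in the $K$ periods before $t_1$. Since $t_2>t_1-K$, it follows that $t_2\ge t_1$. The same argument applies to player 2, whose penalty only makes $*$ worse, and to player 3. We obtain

$$t_1\le t_2\le t_3\le t_1.$$

So the three choices were made in the same period. For player 3 to choose $*$, the remembered strategies of player 1 had to be exactly the $K$ ordinary ones. But then $*$ gave player 2 at most $\theta-2<0$, while an ordinary strategy gave her at least 0. This contradiction proves the claim. The minimal curb set is never reached, so $K$ is inadequate.

**Example D** ($K=M=2$). Let $S_1=S_2=S_3=\{0,1\}$ and $S_4=\{0,*\}$. If $s_4=0$, player 1 wants to match player 2, player 2 wants to match player 3, and player 3 wants to differ from player 1. If $s_4=*$, each of them wants to play her own coordinate of $010$. Success pays 1 and failure pays 0. Player 4 earns 0 from strategy 0. From $*$ she earns 1 against $010$, and $-1$ otherwise.

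When $s_4=0$, the pure best replies of the first three players define a map $\varphi$ on $\{0,1\}^3$ with two cycles:

$$000\to001\to011\to111\to110\to100\to000,\qquad 010\to101\to010.$$

A curb set with $C_4=\{0\}$ would contain one of these cycles. Being a product set, it would then contain all of $\{0,1\}^3\times\{0\}$, which forces $*\in C_4$. It follows that the strict equilibrium $(0,1,0,*)$ is the only minimal curb set.

Consider the histories in which player 4 plays 0 twice and the others play $(w,w)$ or $(w,\varphi(w))$, with $w$ on the long cycle. Neighbours on that cycle differ in one coordinate. So the span of such a history contains only its own entries, and player 4 chooses 0 again.

After $(w,w)$ the others play $\varphi(w)$. After $(w,\varphi(w))$ they play a profile in $\varphi(w)\vee\varphi^2(w)=\{\varphi(w),\varphi^2(w)\}$. Hence this set of histories cannot be left, and $K=2$ is inadequate.

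## 6 Other kinds of players

Theorems 1 and 2 hold for every reply map. In particular, they hold when $f_i(A)$ is a union of non-empty sets of replies, taken over a non-empty set of beliefs that grows with $A$. This covers the following variants from Sections 3, 5.2 and 5.3 of Hurkens. In each of them, $K\ge\max\{M,3\}$ puts the ergodic sets in one-to-one correspondence with the sets in the right column.

| Players choose | Minimal closed blocks |
|---|---|
| undominated best replies | minimal curb\* sets |
| semi-robust best replies | minimal robust sets (Balkenborg (1992)) |
| best replies against dependent beliefs on $\prod_{j\ne i}\pi_j(h)$ | primitive formations (Harsanyi and Selten (1988)) |
| best replies against samples of size $L$, drawn with replacement | minimal blocks closed under best replies against such samples |

The blocks in the last row also appear in Aurell and Karreskog (2020). The bound on the memory does not depend on $L$.

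One may also add further transitions to the best reply process, provided that none of them leaves a set $C^K$ with $C$ a minimal curb set. For $K\ge\max\{M,3\}$ every history still leads to some $h_C$, so (i) and (ii) of Theorem 1 remain true. This applies, for instance, when some individuals are mimickers who repeat a remembered strategy of their own role.

## 7 Concluding remarks

In a game whose only curb set is $S$, a history needs $M$ periods just to span that set. Theorem 1 shows that for $M\ge3$ learning requires no memory beyond this, however many players there are. Theorem 2 describes how shorter memories fail. If $K\ge3$ and an ergodic set does not correspond to a minimal curb set, then some player uses more strategies in it than a history can hold.

Two questions remain. One is which of the two possible values $K^*(3,M)$ takes. The other concerns speed. The path in Lemma 3 takes on the order of $d^2$ rounds, where $d=\sum_i(|S_i|-1)$, but it may be very unlikely. We have not studied how the expected time to reach a minimal curb set depends on $K$.

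## References

Aurell, A. and G. Karreskog (2020). "Stochastic stability of a recency weighted sampling dynamic", arXiv:2009.12910.

Balkenborg, D. (1992). "The properties of persistent retracts and related concepts", Ph.D. thesis, University of Bonn.

Basu, K. and J.W. Weibull (1991). "Strategy subsets closed under rational behavior", *Economics Letters* **36**, 141–146.

Bernheim, B.D. (1984). "Rationalizable strategic behavior", *Econometrica* **52**, 1007–1028.

Chatain, T., S. Haar, J. Kolčák and L. Paulevé (2018). "Most permissive semantics of Boolean networks", arXiv:1808.10240.

Gadouleau, M., L. Paulevé and S. Riva (2024). "Bringing memory to Boolean networks: a unifying framework", arXiv:2404.03553.

Harsanyi, J. and R. Selten (1988). *A General Theory of Equilibrium Selection in Games*. MIT Press.

Hart, S. and A. Mas-Colell (2006). "Stochastic uncoupled dynamics and Nash equilibrium", *Games and Economic Behavior* **57**, 286–303.

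Hurkens, S. (1994). "Learning by forgetful players: From primitive formations to persistent retracts", CentER Discussion Paper 9437, Tilburg University.

Hurkens, S. (1995). "Learning by forgetful players", *Games and Economic Behavior* **11**, 304–329.

Kemeny, J. and J. Snell (1976). *Finite Markov Chains*. Springer.

Kets, W. and M. Voorneveld (2005). "Learning to be prepared", SSE/EFI Working Paper 590, Stockholm School of Economics.

Kets, W. and M. Voorneveld (2007). "Congestion, equilibrium and learning: The minority game", arXiv:0708.3542.

Pearce, D.G. (1984). "Rationalizable strategic behavior and the problem of perfection", *Econometrica* **52**, 1029–1050.

Saran, R. and R. Serrano (2010). "Regret matching with finite memory", Working Paper 2010-10, Brown University.

Young, H.P. (1998). *Individual Strategy and Social Structure*. Princeton University Press.
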